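# A note on the shape of exact and approximate shrinkage paths in the proportional hazards model

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The efficient-adaptive-shrinkage method replaces the adaptive lasso path of the Cox model by a piecewise-linear path. We ask what the replacement reveals about the exact path. For Gaussian covariates, with censoring that depends on them only through the risk score, the large-sample limits of the two paths visit the same models in the same order. Over all correctly specified models the answer is very different. Whatever the information matrix is, up to scale, the limiting exact path can pass through a finite list of points if and only if each is the unique point of least weighted norm in the convex hull of itself and its successors. In particular, every finite sequence of nonempty models can occur. For nearly collinear covariates with equal coefficients, an arbitrarily small departure from normality can move the exact path close to any curve of increasing norm in the positive orthant with the same endpoints, while the piecewise-linear path hardly moves. For the ordinary lasso, sampling error alone produces such curves. Finally, with $p$ covariates and $n$ uncensored observations, the exact path can change its model on the order of $n^{p-1}$ times.

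*Some key words*: Adaptive lasso; Martingale residual; Partial likelihood; Path complexity; Quadratic approximation; Variable selection.

## 1. INTRODUCTION

The lasso (Tibshirani, 1997) and the adaptive lasso (Zou, 2006; Zhang & Lu, 2007) have curved solution paths in the Cox model (Rosset & Zhu, 2007), and these must be followed numerically (Park & Hastie, 2007). Zou (2008) obtained a piecewise-linear path by replacing the log partial likelihood with its quadratic expansion at the maximum; see also Wang & Leng (2007). He proved that the resulting efficient-adaptive-shrinkage estimator keeps the oracle property.

The oracle property concerns penalties of order $o(n^{1/2})$. A path extends to penalties of order $n$, and it is commonly plotted in full and read as a ranking of the covariates. This raises two questions. Which curves can be exact paths in a Cox model? How far does the piecewise-linear path narrow down the possibilities?

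Much is known for quadratic loss. A sign pattern that has been left is never revisited, so the path has at most $(3^p+1)/2$ pieces whatever the sample size, and this bound is attained (Mairal & Yu, 2012). Gärtner et al. (2012) gave exponentially long paths for the support vector machine. Bolte & Pauwels (2022) designed smooth convex losses with pathological ridge paths, but these losses do not come from a statistical model. We know of no earlier description of the possible paths for the partial likelihood, and of no lower bound on their complexity that grows with $n$ for fixed $p$.

Section 3 characterizes the finite sets of points through which the limiting exact path can pass, and shows that the piecewise-linear path restricts them only through its endpoint. It also shows that the two paths agree in direction for Gaussian covariates, and that this agreement is fragile. Section 4 gives the lower bound. Proofs are in the Appendix.

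## 2. BACKGROUND

Let $(y_i,x_i,d_i)$, $i=1,\ldots,n$, be independent copies of $(y,x,d)$, where $y$ is the follow-up time, $x\in\mathbb R^p$ with $p\geqslant2$, and $d=1$ indicates a failure. The hazard at time $u$ is $h_0(u)\exp(\beta_0^{\rm T}x)$, and censoring is independent of failure given $x$. Write $\ell$ for the negative log partial likelihood, $\hat\beta^{\rm C}$ for its minimizer and $\hat I=\nabla^2\ell(\hat\beta^{\rm C})$.

Fix $\gamma\geqslant0$. The exact estimator $\hat\beta^{\rm A}$ and the efficient-adaptive-shrinkage estimator $\hat\beta^{\rm E}$ minimize, respectively,

$$\ell(\beta)+\lambda\|\beta\|_{\hat w},\qquad \tfrac12(\beta-\hat\beta^{\rm C})^{\rm T}\hat I(\beta-\hat\beta^{\rm C})+\lambda\|\beta\|_{\hat w},$$

where $\|\beta\|_w=\sum_jw_j|\beta_j|$ and $\hat w_j=|\hat\beta_j^{\rm C}|^{-\gamma}$. For $\gamma=0$ the first is the lasso. Following Zou (2008), we index each path by $s=\|\beta\|_{\hat w}/\|\hat\beta^{\rm C}\|_{\hat w}\in[0,1]$. The point with index $s$ minimizes the loss over the ball of radius $s\|\hat\beta^{\rm C}\|_{\hat w}$.

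We call the model *regular* if the following hold:

- follow-up ends at a time $\tau$ with $\int_0^\tau h_0<\infty$ and ${\rm pr}(y\geqslant\tau)>0$;
- the moment generating function of $x$ is finite everywhere;
- the matrix $I=\nabla^2L(\beta_0)$ is positive definite, where

$$L(\beta)=E[d\{\log S(\beta,y)-\beta^{\rm T}x\}],\qquad S(\beta,u)=E\{1(y\geqslant u)\exp(\beta^{\rm T}x)\}.\tag{1}$$

In a regular model $L$ is smooth and strictly convex, with minimizer $\beta_0$. Moreover, $\hat\beta^{\rm C}\to\beta_0$, and the first two derivatives of $\ell/n$ converge to those of $L$ uniformly on compact sets, in probability (Andersen & Gill, 1982). We write $\alpha={\rm pr}(d=1)$.

We assume that $\beta_0\neq0$. For $\gamma>0$ we also assume that no coordinate of $\beta_0$ vanishes, since such coordinates are absent from both paths when $\lambda$ is of order $n$. Define the *limiting paths* $\beta^{\rm A}(s)$ and $\beta^{\rm E}(s)$ by substituting $L$, $\beta_0$, $I$ and $w_j=|\beta_{0j}|^{-\gamma}$ for $\ell$, $\hat\beta^{\rm C}$, $\hat I$ and $\hat w_j$. By strict convexity, the sample paths converge to them in probability, uniformly in $s$. For given $\gamma$, the path $\beta^{\rm E}$ depends only on $\beta_0$ and on $I$ up to a positive factor.

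A point $b=\beta^{\rm A}(s)$ with $0<s<1$ satisfies $-\nabla L(b)\in\mu\,\partial\|b\|_w$ for some $\mu>0$. Call it *stable* if $|\partial_jL(b)|<\mu w_j$ whenever $b_j=0$. These strict inequalities carry over to large samples, so $\hat\beta^{\rm A}(s)$ then has the same zeros and signs as $b$ with probability tending to one.

## 3. THE SHAPE OF THE EXACT PATH

### 3·1. *Gaussian covariates*

We begin with a case in which the approximation is faithful along the whole path.

THEOREM 1. *In a regular model, let $x$ be Gaussian and let the censoring distribution depend on $x$ only through $\beta_0^{\rm T}x$. Then there is an increasing homeomorphism $r$ of $[0,1]$ such that $\beta^{\rm A}(s)$ is a positive multiple of $\beta^{\rm E}\{r(s)\}$ for every $s$. The two limiting paths therefore visit the same sign patterns in the same order.*

The simulation of Zou (2008, §4·1) has covariates and censoring of this kind. The theorem is a pathwise relative of the proportionality results of Brillinger (1982) and Li & Duan (1989).

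### 3·2. *A characterization*

For general covariates, the only restriction on the exact path is the one imposed by convexity.

THEOREM 2. *Fix $\gamma\geqslant0$, a vector $\beta_0$ as in §2 and a positive-definite matrix $J$. Let $b_1,\ldots,b_K$ and $b_{K+1}=\beta_0$ be distinct nonzero vectors. The following statements are equivalent.*

(i) *For some strictly convex loss with minimizer $\beta_0$, the path for the penalty $\|\cdot\|_w$ visits $b_1,\ldots,b_{K+1}$ in this order.*

(ii) *For $k=1,\ldots,K$, the vector $b_k$ is the unique point of least $\|\cdot\|_w$-norm in the convex hull of $b_k,\ldots,b_{K+1}$.*

(iii) *There is a regular Cox model, with finitely many covariate values, coefficient $\beta_0$ and information proportional to $J$, in which $\beta^{\rm A}$ visits $b_1,\ldots,b_{K+1}$ in this order and $b_1,\ldots,b_K$ are stable.*

The matrix $J$, which determines $\beta^{\rm E}$, does not appear in (ii). On a closed orthant containing $\beta_0$ the norm is linear, and (ii) says only that the norms of the $b_k$ increase. Their supports are then arbitrary.

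COROLLARY 1. *Given any regular model and any nonempty sets $\mathcal A_1,\ldots,\mathcal A_K\subseteq\{1,\ldots,p\}$, there is a regular model with the same $\beta_0$ and the same limiting path $\beta^{\rm E}$ in which, with probability tending to one, the path $\hat\beta^{\rm A}$ visits the models $\mathcal A_1,\ldots,\mathcal A_K$ in this order.*

For example, with two covariates the exact path can alternate between the models $\{1\}$ and $\{2\}$ any prescribed number of times, while $\beta^{\rm E}$ is a straight segment.

Signs, unlike supports, are restricted. Take $\gamma=1$ and $K=1$. Suppose that $\|b_1\|_w=sp$ and that $q$ coordinates of $b_1$ have signs opposite to those of $\beta_0$. The derivative of the norm at $b_1$ in the direction $\beta_0-b_1$ is $p-2q-sp$. Hence $b_1$ lies on some exact path if and only if

$$q<p(1-s)/2.$$

By the implication from (i) to (ii), this bound also holds for both sample paths, with signs measured against $\hat\beta^{\rm C}$.

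### 3·3. *Nearly Gaussian covariates*

The models constructed for Theorem 2 have widely spread covariates and covariate-dependent censoring. Arbitrary curves can arise without either feature.

Let $\mathbf 1$ be the vector of ones and $\Pi$ the orthogonal projection onto $\mathbf 1^\perp$. Suppose that the covariates are $p$ measurements of a single risk factor:

$$x=a\mathbf 1+\epsilon z+\epsilon^2g(a),\qquad \beta_0=\mathbf 1/p.\tag{2}$$

Here $a\sim N(0,\sigma^2)$ and $z\sim N(0,\Pi)$ are independent, $\sigma>0$, and $g:\mathbb R\to\mathbf 1^\perp$ is a bounded calibration error. Thus $\beta_0^{\rm T}x=a$. Let $h_0=1$. Fix any censoring distribution on $[0,\tau]$ that is independent of $x$ and has an atom at $\tau$; censoring at $\tau$ alone is allowed.

When $g=0$ the design is Gaussian and, by symmetry, both limiting paths equal $s\beta_0$. For general $g$, the law of $x$ is within $\epsilon\sup\|g\|$ of that Gaussian law in total variation. Write $\Delta_s=\{\beta:\beta_j\geqslant0,\ \mathbf 1^{\rm T}\beta=s\}$.

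THEOREM 3. *Let $c:[0,1]\to\mathbb R^p$ be continuous, with $c(s)\in\Delta_s$ and $c(1)=\beta_0$, and let $\eta>0$. There is a smooth compactly supported $g$ such that, in model (2), for every $\gamma\geqslant0$ and all sufficiently small $\epsilon>0$,*

$$\sup_s\|\beta^{\rm A}(s)-c(s)\|<\eta,\qquad \sup_s\|\beta^{\rm E}(s)-s\beta_0\|<\eta.$$

The proof rests on the martingale residual evaluated at the shrunken coefficient $t\beta_0$,

$$M_t=d-e^{ta}\int_0^y\frac{S_1(u)}{S_t(u)}\,du,\qquad S_t(u)=E\{1(y\geqslant u)e^{ta}\}.\tag{3}$$

At norm $t$, the path favours covariates whose errors are positively correlated with $M_t$. Least-squares residuals are affine in $t$, but the variables $M_t$ span an infinite-dimensional space. The quadratic approximation retains only their value and derivative at $t=1$.

### 3·4. *Sampling error*

For the lasso, sampling error can play the part of $g$. Take $g=0$ and $\epsilon=\kappa n^{-1/2}$ in (2), with $\kappa>0$. The covariates are then exactly Gaussian and equicorrelated, with correlation $1-O(1/n)$. Knight & Fu (2000) studied nearly singular designs in the linear model.

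Let $\hat\beta^{\rm L}[t]$ minimize $\ell$ subject to $\|\beta\|_1\leqslant t$, and let $P_t$ be the Euclidean projection onto $\Delta_t$. Let $G$ be a centred Gaussian process with ${\rm cov}\{G(t),G(t')\}=E(M_tM_{t'})\Pi$.

THEOREM 4. *In this setting, for every $T\in(0,1)$,*

$$\hat\beta^{\rm L}[t]\to P_t\{G(t)/(\alpha\kappa)\}$$

*in distribution in $C([0,T],\mathbb R^p)$. The support of the limit law consists of all continuous curves $c$ with $c(t)\in\Delta_t$. For any nonempty models $\mathcal A_1,\ldots,\mathcal A_K$, the probability that the lasso path visits them in this order has a positive lower limit.*

In contrast, a path based on a positive-definite quadratic loss never returns to a sign pattern that it has left. We do not claim Theorem 4 for $\gamma>0$, because the adaptive weights remain random in this regime.

## 4. THE NUMBER OF MODEL CHANGES

The path $\hat\beta^{\rm E}$ has at most $(3^p+1)/2$ pieces. Corollary 1 shows that no bound depending only on $p$ holds for the exact path. The next result quantifies this in terms of the sample size.

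THEOREM 5. *For all $p\geqslant2$ and $k\geqslant1$ there is a dataset of size $n=2(p-1)(k+3)+4$, with no censoring and no ties, such that $\hat\beta^{\rm C}=\mathbf 1$ and, for every $\gamma\geqslant0$, one covariate enters or leaves the model at least $k^{p-1}$ times along $\hat\beta^{\rm A}$.*

For fixed $p$, an algorithm that stops at every change of model can therefore need $\{1+o(1)\}\{n/(2p-2)\}^{p-1}$ steps. The datasets are nearly collinear, and we have no matching upper bound.

None of these results conflicts with the oracle property of $\hat\beta^{\rm E}$. They show that, without assumptions on the design, its path cannot be read as a picture of the exact path.

## APPENDIX

*Proof of Theorem* 1. We may take $x\sim N(0,\Sigma)$. Write $\beta=t\beta_0+v$ with $v^{\rm T}\Sigma\beta_0=0$. Then $v^{\rm T}x$ is independent of $(\beta_0^{\rm T}x,y,d)$, so (1) gives

$$L(\beta)=\phi(t)+\tfrac12\alpha\,v^{\rm T}\Sigma v,\qquad\phi(t)=L(t\beta_0).$$

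The quadratic approximation has the same form, with $\phi(t)$ replaced by $\phi''(1)(t-1)^2/2$. In both cases the function of $t$ is strictly convex with minimum at $1$, and we use nothing else about it.

Let $\beta$ minimize the loss plus $\mu\|\beta\|_w$, where $0\leqslant\mu<\mu_{\max}$ and $\mu_{\max}$ is the penalty at which the solution reaches zero. Comparison with the origin gives $\phi(t)<\phi(0)$, so $t>0$. Put $\beta=tb$, where $b$ lies in $U=\{b:(b-\beta_0)^{\rm T}\Sigma\beta_0=0\}$, and put $Q(b)=(b-\beta_0)^{\rm T}\Sigma(b-\beta_0)$. The criterion becomes

$$\phi(t)+\tfrac12\alpha t^2Q(b)+\mu t\|b\|_w.$$

Minimization over $b$ gives $b=b(\rho)$, where $\rho=\mu/(\alpha t)$ and $b(\rho)$ minimizes $Q(b)/2+\rho\|b\|_w$ on $U$. The curve $b(\cdot)$ does not involve $\phi$. Minimization over $t$ gives

$$-\phi'(t)/t=\alpha\,[Q\{b(\rho)\}+\rho\|b(\rho)\|_w].$$

The right side is nonnegative, so $t\leqslant1$, and the left side is strictly decreasing on $(0,1]$. Thus $\rho$ determines $t$, and hence $\mu$.

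The map $\mu\mapsto\rho$ is therefore continuous and injective. It vanishes at zero and diverges as $\mu\uparrow\mu_{\max}$, since then $t\to0$. So it is an increasing homeomorphism onto $[0,\infty)$. The map $\mu\mapsto s$ is a decreasing homeomorphism onto $(0,1]$, because $s$ determines the solution and the gradient at a nonzero solution determines $\mu$. Both paths thus run through positive multiples of $b(\rho)$ as $\rho$ decreases from $\infty$ to $0$. □

*Proof of Theorem* 2. Clearly (iii) implies (i). Under (i), the loss $f$ satisfies $f(b_l)<f(b_k)$ for $l>k$. By convexity, every $b\neq b_k$ in the convex hull of $b_k,\ldots,b_{K+1}$ has $f(b)<f(b_k)$. Since $b_k$ minimizes $f$ over its ball, $\|b\|_w>\|b_k\|_w$. This is (ii). It remains to derive (iii) from (ii).

*Step* 1: *subgradients*. Let $D_k$ be the convex hull of $b_{k+1},\ldots,b_{K+1}$. The least norm on $D_k$ is $\|b_{k+1}\|_w>\|b_k\|_w$, so $b_k\notin D_k$. For $b\in D_k$, the norm is piecewise linear on the segment from $b_k$ to $b$ and is uniquely minimized at $b_k$. Its directional derivative is therefore positive:

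$$\max_{\zeta\in\partial\|b_k\|_w}\zeta^{\rm T}(b-b_k)>0.$$

By compactness and the minimax theorem, some $\zeta_k\in\partial\|b_k\|_w$ satisfies $\zeta_k^{\rm T}(b_l-b_k)>0$ for all $l>k$. These inequalities are strict, so we may also arrange that $|\zeta_{kj}|<w_j$ whenever $b_{kj}=0$.

*Step* 2: *supporting planes*. We follow the revealed-preference construction of Afriat (1967). Set $f_{K+1}=0$ and $g_{K+1}=0$. For $k=K,\ldots,1$, first choose

$$f_k>\max_{l>k}\{f_l+g_l^{\rm T}(b_k-b_l)\}.$$

Then set $g_k=-\mu_k\zeta_k$, with $\mu_k>0$ so large that $f_l>f_k+g_k^{\rm T}(b_l-b_k)$ for all $l>k$. The result is

$$f_l>f_k+g_k^{\rm T}(b_l-b_k)\qquad(l\neq k).\tag{A1}$$

*Step* 3: *covariates*. Let $\omega=(c_1,\ldots,c_{K+1},H)$, with $H$ symmetric, range over a closed ball $\mathcal B$ centred at $\omega_0=(g_1,\ldots,g_{K+1},J)$. Take $\mathcal B$ so small that $H$ is positive definite and, for each $l$, the maximum over $k$ of $f_k-g_k^{\rm T}b_k+c_k^{\rm T}b_l$ is attained only at $k=l$. This is possible by (A1).

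For $N>0$ let $x=\xi+Nc_V$, where $\xi$ and $V$ are independent. The index $V$ has ${\rm pr}(V=k)\propto\exp\{N(f_k-g_k^{\rm T}b_k)\}$. The vector $\xi$ ranges over the $2p$ columns of $\pm p^{1/2}H^{1/2}$, with probabilities proportional to $\exp(-\beta_0^{\rm T}\xi)$. Let $C(\beta)=\log E\exp(\beta^{\rm T}x)$.

After exponential tilting by $b_l$, the probability that $V\neq l$ is exponentially small in $N$, uniformly on $\mathcal B$. After tilting by $\beta_0$, the vector $\xi$ is uniform on its $2p$ values and has covariance $H$. Consequently the continuous map

$$\Theta_N(\omega)=\{N^{-1}\nabla C(b_1),\ldots,N^{-1}\nabla C(b_{K+1}),\nabla^2C(\beta_0)\}$$

converges uniformly on $\mathcal B$ to the identity. For large $N$, the map $\omega\mapsto\omega_0+\omega-\Theta_N(\omega)$ sends $\mathcal B$ into itself, and it has a fixed point by Brouwer's theorem. At that point,

$$\nabla C(b_k)=-N\mu_k\zeta_k\quad(k\leqslant K),\qquad\nabla C(\beta_0)=0,\qquad\nabla^2C(\beta_0)=J.\tag{A2}$$

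*Step* 4: *survival times*. Take $h_0=1$ and $\tau=1$. Before $\tau$, let the censoring hazard be $B-\exp(\beta_0^{\rm T}x)$, where $B$ exceeds every value of $\exp(\beta_0^{\rm T}x)$. Then $S(\beta,u)=\exp\{-Bu+C(\beta)\}$. Also, ${\rm pr}(d=1\mid x)$ is proportional to $\exp(\beta_0^{\rm T}x)$, so $E(dx)=\alpha\nabla C(\beta_0)=0$. Hence $L=\alpha C+\text{constant}$.

By (A2), $I=\alpha J$ and each of $b_1,\ldots,b_K$ is a stable point of $\beta^{\rm A}$. They occur in the stated order because their norms increase. □

Theorems 3 and 4 use two lemmas.

LEMMA A1. *Let $f$ be differentiable and strictly convex, and let $b$ minimize $f$ over $\Delta_t$. Then $b=P_t\{\Pi b-\Pi\nabla f(b)\}$. If no coordinate of $\nabla f(b)$ is positive, then $b$ also minimizes $f$ over $\{\|\beta\|_1\leqslant t\}$.*

*Proof.* The first-order condition is $b=P_t\{b-\nabla f(b)\}$, and $P_t$ is unchanged by adding multiples of $\mathbf 1$ to its argument. For $t>0$, the same condition says that $-\partial_jf(b)\leqslant\mu$ for some $\mu$, with equality when $b_j>0$. If also $-\partial_jf(b)\geqslant0$ for all $j$, then $\mu\geqslant0$ and $-\nabla f(b)\in\mu\,\partial\|b\|_1$. □

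LEMMA A2. *Let $R_t(a)=E(M_t\mid a)$. Suppose that a finite signed measure $\nu$ on $[0,1]$ and a constant $c$ satisfy*

$$\int R_t(a)\,d\nu(t)+c\,\partial_tR_t(a)\big|_{t=1}=0$$

*for almost every $a$. Then $c=0$ and $\nu$ is a multiple of the point mass $\delta_1$.*

*Proof.* Let $\bar F$ be the survivor function of the censoring time. By (3), $R_t=K_1-K_t$, where

$$K_t(a)=e^{ta}\Psi_t(e^a),\qquad\Psi_t(r)=\int_0^\tau e^{-ur}\bar F(u)\frac{S_1(u)}{S_t(u)}\,du.$$

The ratio $S_1/S_t$ is positive, and it and its $t$-derivative are bounded on $[0,1]\times[0,\tau]$. With $\nu'=\nu-\nu([0,1])\delta_1$, the hypothesis reads

$$\int K_t(a)\,d\nu'(t)+c\,\partial_tK_t(a)\big|_{t=1}=0.\tag{A3}$$

The left side is entire in $a$, so it vanishes for all complex $a$. Taking $a=2\pi{\rm i}k$ for an integer $k$ gives

$$\int e^{2\pi{\rm i}kt}\Psi_t(1)\,d\nu'(t)+c\,\{2\pi{\rm i}k\Psi_1(1)+\partial_t\Psi_t(1)|_{t=1}\}=0.$$

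The integral is bounded in $k$, so $c=0$. All Fourier coefficients of $\Psi_t(1)\,d\nu'(t)$ then vanish. Since $\Psi_t(1)>0$, the measure $\nu'$ is carried by $\{0,1\}$. Letting $a\to-\infty$ in (A3) shows that $\nu'(\{0\})=0$. □

*Proof of Theorem* 3. The weights are equal, so the paths do not depend on $\gamma$ and $s=\|\beta\|_1$. Put $m(t)=E\{g(a)M_t\}/\alpha$. Since $R_1=0$, we have $m(1)=0$.

As $g$ ranges over scalar smooth functions of compact support, the pairs $\{m,m'(1)\}$ are dense in $\{m\in C[0,1]:m(1)=0\}\times\mathbb R$. This follows from Lemma A2 and the Hahn–Banach theorem. Working in an orthonormal basis of $\mathbf 1^\perp$, we can therefore choose a vector-valued $g$ with

$$\sup_t\|m(t)-\Pi c(t)\|<\eta/2,\qquad\|m'(1)\|<\eta/2.$$

Write $t=\mathbf 1^{\rm T}\beta$ and $v=\Pi\beta$. Let $\Phi(t,\theta)$ be the function (1) for the linear predictor $ta+\theta^{\rm T}g(a)$. It is smooth and does not depend on $\epsilon$. Differentiation and Fubini's theorem give $\nabla_\theta\Phi(t,0)=-\alpha m(t)$. The function $\phi(t)=\Phi(t,0)$ is strictly convex with minimum at $1$. As $z$ is independent of $(a,y,d)$,

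$$L(\beta)=\Phi(t,\epsilon^2v)+\tfrac12\alpha\epsilon^2\|v\|^2.\tag{A4}$$

Hence, uniformly on compact sets,

$$\Pi\nabla L(\beta)=\alpha\epsilon^2\{v-m(t)+O(\epsilon^2)\},\qquad\nabla L(\beta)=\phi'(t)\mathbf 1+O(\epsilon^2).\tag{A5}$$

Let $b(s)$ minimize $L$ over $\Delta_s$. Lemma A1, applied to $L/(\alpha\epsilon^2)$, gives $b(s)=P_s\{m(s)+O(\epsilon^2)\}$. Now $P_s$ is nonexpansive and $P_s\{\Pi c(s)\}=c(s)$. Thus $\sup_s\|b(s)-c(s)\|<\eta$ for small $\epsilon$.

We next check that $b(s)=\beta^{\rm A}(s)$. Since $m(1)=0$ and $P_1(0)=\beta_0$, there is a $\delta>0$ such that all coordinates of $b(s)$ are positive for $1-\delta<s<1$ and small $\epsilon$. For these $s$, the gradient at $b(s)$ is a multiple of $\mathbf 1$. The multiple is not positive, because convexity gives $\nabla L\{b(s)\}^{\rm T}\{\beta_0-b(s)\}\leqslant0$. For $s\leqslant1-\delta$ and small $\epsilon$, all coordinates of the gradient are negative by (A5). Lemma A1 applies in both cases, and $b(1)=\beta_0$.

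By (A4), the quadratic approximation satisfies (A5) with $m(t)$ replaced by $(t-1)m'(1)$ and $\phi'(t)$ by $(t-1)\phi''(1)$. The same argument gives $\beta^{\rm E}(s)=P_s\{(s-1)m'(1)+O(\epsilon^2)\}$. Since $P_s(0)=s\beta_0$, the second bound follows. □

*Proof of Theorem* 4. Let $\ell^*(t,\theta)$, $\theta\in\mathbf 1^\perp$, be the negative log partial likelihood for the linear predictor $ta+\theta^{\rm T}z$. Then $\ell(\beta)=\ell^*(t,\epsilon v)$, with $t$ and $v$ as above. The law of $(a,z,y,d)$ does not depend on $n$. The first two derivatives of $\ell^*/n$ therefore converge in probability, locally uniformly, to those of $\phi(t)+\alpha\|\theta\|^2/2$.

We have $\nabla_\theta\ell^*(t,0)=-n^{1/2}G_n(t)$, where

$$G_n(t)=n^{-1/2}\sum_iz_i\hat M_{it},\qquad\hat M_{it}=d_i-e^{ta_i}\hat\Lambda_t(y_i),\qquad\hat\Lambda_t(u)=\sum_{l:\,y_l\leqslant u}\frac{d_l}{\sum_{j:\,y_j\geqslant y_l}e^{ta_j}}.$$

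Taylor expansion in $\theta$ gives, uniformly over $\beta\in\Delta_t$ and $t\leqslant T$,

$$\Pi\nabla\ell(\beta)=\alpha\kappa^2v-\kappa G_n(t)+o_P(1),\qquad n^{-1}\nabla\ell(\beta)=\phi'(t)\mathbf 1+o_P(1).$$

Since $\phi'(t)\leqslant\phi'(T)<0$, Lemma A1 shows that, with probability tending to one,

$$\hat\beta^{\rm L}[t]=P_t\{G_n(t)/(\alpha\kappa)+r_n(t)\}\quad(0\leqslant t\leqslant T),\tag{A6}$$

where $\sup_t\|r_n(t)\|=o_P(1)$.

Every risk set contains the subjects followed to time $\tau$. By the uniform law of large numbers, $\hat\Lambda_t(u)\to\int_0^uS_1/S_t$ and $\partial_t\hat\Lambda_t(u)=O_P(1)$, both uniformly in $(t,u)$. It follows that, in probability,

$$n^{-1}\sum_i\hat M_{it}\hat M_{it'}\to E(M_tM_{t'}),\qquad\sup_t n^{-1}\sum_i(\partial_t\hat M_{it})^2=O_P(1).$$

Given all the $(a_i,y_i,d_i)$, the process $G_n$ is centred Gaussian. The first relation gives convergence of its finite-dimensional distributions. The second gives tightness, by Kolmogorov's criterion applied conditionally. Thus $G_n\to G$ in distribution, and (A6) gives the stated limit.

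In an orthonormal basis of $\mathbf 1^\perp$, the coordinates of $G$ are independent. The support of each is the closed subspace of $C[0,T]$ annihilated by all functionals of zero variance (Bogachev, 1998, §3.6). A measure $\nu$ on $[0,T]$ has zero variance only if $\int M_t\,d\nu(t)=0$ almost surely. Conditioning on $a$ and using Lemma A2 then gives $\nu=0$, because $T<1$. Hence $G$ has full support in $C([0,T],\mathbf 1^\perp)$. The claim about the support of the limit follows from $c(t)=P_t\{\Pi c(t)\}$.

Finally, fix $0<t_1<\cdots<t_K\leqslant T$. For large $B$, the map $P_{t_k}$ sends a neighbourhood of $B\,\Pi 1_{\mathcal A_k}$ to vectors with support exactly $\mathcal A_k$, where $1_{\mathcal A_k}$ is the indicator vector. With positive probability, $G(t_k)/(\alpha\kappa)$ lies in the corresponding open neighbourhood for every $k$. The last claim follows from (A6) and the portmanteau theorem. □

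*Proof of Theorem* 5. We make each coefficient follow an oscillating function of the preceding one. The use of successively smaller scales resembles the construction of Mairal & Yu (2012). The multiplication of oscillations under composition is a familiar device; see, for example, Telgarsky (2016).

Use the linear coordinates $v_0=\mathbf 1^{\rm T}\beta$ and $v_j=\beta_j$ for $1\leqslant j\leqslant p-1$, and write $D_j=\partial/\partial v_j$. Then $\partial/\partial\beta_p=D_0$, and $\partial/\partial\beta_j=D_0+D_j$ for $j<p$.

*Step* 1: *oscillating polynomials*. Let $I_0=[p-1/2,p]$ and $I_j=[1/2,1]$ for $j\geqslant1$. By Descartes' rule of signs, the span of $1,v,v^3,\ldots,v^{2k-1}$ interpolates arbitrary values at $k+1$ positive points. For $1\leqslant j\leqslant p-1$, choose $Q_j$ in this span taking the values $\pm1$ alternately at $k+1$ nodes in $I_{j-1}$. Let the last node be the right endpoint, with value $1$.

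Between consecutive nodes, $Q_j$ passes from $-1$ to $1$ or back. It therefore takes any given finite set of values in $[1/2,1]$ in increasing or decreasing order. Start from the nodes of $Q_{p-1}$, and take such preimages under $Q_{p-2},\ldots,Q_1$ in turn.

This yields a finite increasing list of points $t\in I_0$. For each of them, the recursion $\bar v_0=t$, $\bar v_j=Q_j(\bar v_{j-1})$ gives $\bar v_j\in[1/2,1]$ for $1\leqslant j\leqslant p-2$, and $\bar v_{p-1}=\pm1$. Along the list, $\bar v_{p-1}$ changes sign at least $k^{p-1}$ times.

*Step* 2: *a sum of logistic terms*. Let $\psi(u)=\log(1+e^u)$. Put $h_1=h$, $\epsilon_j=h_j^{2k}$ and $h_{j+1}=\epsilon_j^3$, and let $h\to0$. The function $\psi'(u)-1/2=\tanh(u/2)/2$ is odd, and all its odd Taylor coefficients are nonzero. Solving a Vandermonde system gives constants $c_{ji}=O(h_j^{1-2k})$ such that, uniformly on compact sets,

$$\sum_{i=0}^kc_{ji}\psi'(ih_jv)=-\tfrac12Q_j(v)+O(h_j^2).$$

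Define

$$f(\beta)=\psi(-v_0)+\sum_{j=1}^{p-1}\Big\{\psi(\epsilon_jv_j)+\psi(-\epsilon_jv_j)+\sum_{i=0}^k\psi(ih_jv_{j-1}+\epsilon_j^2c_{ji}v_j)\Big\}.$$

We have $\epsilon_j^2c_{ji}^2=O(h_j^2)$, and the $(j+1)$th group contributes $O(h_{j+1})=o(\epsilon_j^2)$ to $D_jf$. Hence, uniformly on compact sets,

$$D_jf=\tfrac12\epsilon_j^2\{v_j-Q_j(v_{j-1})+o(1)\}\qquad(j\geqslant1),\tag{A7}$$

while $D_0f=-\psi'(-v_0)+o(1)$. In particular, $D_jf(\mathbf 1)=o(\epsilon_j^2)$ for $j\geqslant1$.

The map $\Theta(\xi)=\psi'(\mathbf 1^{\rm T}\xi)\xi$ is a homeomorphism of $\{\mathbf 1^{\rm T}\xi>0\}$ onto itself. Let $\xi$ solve $\Theta(\xi)=-\nabla f(\mathbf 1)$ and put $F(\beta)=f(\beta)+\psi(\xi^{\rm T}\beta)$, so that $\nabla F(\mathbf 1)=0$. Since $\xi$ is a bounded multiple of $\nabla f(\mathbf 1)$, the function $F$ also satisfies (A7). Moreover, $\xi\to a_0\mathbf 1$ for some $a_0>0$, and

$$D_0F=\phi_0'(v_0)+o(1),\qquad\phi_0(t)=\psi(-t)+\psi(a_0t).\tag{A8}$$

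The function $\phi_0$ is strictly convex with minimum at $p$.

*Step* 3: *survival data*. Write $F(\beta)=\sum_{i=1}^m\psi(\xi_i^{\rm T}\beta)$, where $m=(p-1)(k+3)+2$ and $\xi_m=\xi$. Take $n=2m$ subjects who fail in the order of their indices, with

$$x_{2i-1}=-iB\mathbf 1,\qquad x_{2i}=x_{2i-1}+\xi_i.$$

On compact subsets of $\{v_0>0\}$, later pairs have exponentially small relative risk as $B\to\infty$. Thus $\nabla\ell\to\nabla F$ uniformly on such sets, and the convergence is also uniform when $\xi_m$ varies in a bounded set.

In particular, $\nabla\ell(\mathbf 1)=\nabla f(\mathbf 1)+\Theta(\xi_m)+o(1)$ as $B\to\infty$. Applying Brouwer's theorem in the variable $\Theta(\xi_m)$, we can change $\xi_m$ by an amount tending to zero so that $\nabla\ell(\mathbf 1)=0$ exactly. Choose $B$ so large, depending on $h$, that $\ell$ satisfies (A7) and (A8) on $I_0\times[0,2]^{p-1}$.

The covariate differences in the first risk set span $\mathbb R^p$, so $\ell$ is strictly convex. Hence $\hat\beta^{\rm C}=\mathbf 1$, and all weights equal one for every $\gamma$.

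*Step* 4: *the path*. Fix a point $t<p$ of the list in Step 1. Minimize $\ell$ subject to $v_0=t$ and $0\leqslant v_j\leqslant2$ for $j\geqslant1$. By (A7), each $v_j$ is the projection of $Q_j(v_{j-1})+o(1)$ onto $[0,2]$.

Successively, $v_j\to\bar v_j$ for $1\leqslant j\leqslant p-2$. If $\bar v_{p-1}=1$ then $v_{p-1}\to1$, and if $\bar v_{p-1}=-1$ then $v_{p-1}=0$ for small $h$. Also $\beta_p=t-\sum_{j\geqslant1}v_j\geqslant1/2-o(1)$.

At this point $D_j\ell=0$ when $v_j>0$, and $0\leqslant D_j\ell=o(1)$ when $v_j=0$. By (A8), $\lambda=-D_0\ell$ tends to $-\phi_0'(t)>0$. Thus $-\nabla\ell\in\lambda\,\partial\|\beta\|_1$ for small $h$, and the point is the solution on the exact path with norm $t$. If $t=p$ belongs to the list, then $\bar v_{p-1}=1$ and the solution is $\mathbf 1$.

The list is finite, so one small $h$ serves for all its points. Along it, $\hat\beta^{\rm A}_{p-1}$ switches between zero and positive values at least $k^{p-1}$ times. □
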